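# Bootstrapping Transitions for Off-Policy Inference without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Transitions logged within one episode are dependent. It is therefore recommended that fitted Q-evaluation (FQE) be bootstrapped by episodes, which requires many of them. We show that under a stationary behavior policy one can resample individual transitions instead, even when there is a single episode, the chain does not mix, and the visit counts obey no law of large numbers. In the tabular case we prove an exact exponential inequality whose weights depend on the final visit counts. It gives a finite-sample error bound whose leading term is the standard error for independent data, with no factor involving the number of states or a mixing time. We then prove that the transition bootstrap is consistent once each of $S$ state-action pairs has been visited more than $S$ times, up to logarithmic, horizon and variance factors. For linear FQE on general state spaces, we prove consistency when the environment has few latent states. Examples show that the first threshold is sharp up to logarithms and that the second is sharp in order.

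## 1. Introduction

Off-policy evaluation (OPE) uses data logged under one policy to estimate the value of another. A decision based on such an estimate needs an error bar. Hao et al. (2021) showed how to obtain one for FQE: resample whole episodes and refit. Their theory requires the number of independent episodes to tend to infinity. They also argued, from simulations, that resampling transitions is inconsistent because of dependence within episodes. This advice has been repeated since (Wang et al., 2026).

Many logs consist of a few long runs, such as one patient's history or one machine's lifetime. The process may spend a long time in a region, leave it, and never return. There are then too few episodes to resample, and methods based on ergodicity do not apply. We ask whether dependence obstructs inference in this situation.

Our results are as follows.

- **An exact inequality.** The product martingale used for independent samples still has mean at most one when its stakes are divided by the *final* visit counts. The only price is to replace the last observation at each state-action pair by its worst case (Theorem 4.1). This yields a data-dependent error bound for tabular FQE from any number of episodes (Theorem 4.3).
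- **Tabular inference.** The studentized error is asymptotically normal and the transition bootstrap is consistent, with no mixing condition and with a growing number of states (Theorems 5.1 and 5.2). The standard error may remain random in the limit.
- **Function approximation.** The same holds for linear FQE on general state spaces, provided the latent dimension of the environment times the square root of the largest leverage tends to zero (Theorem 5.5).
- **Limits.** Coverage fails at the boundary of each condition. With a history-dependent behavior policy, the error can be $\sqrt S$ standard errors (Proposition 5.6).

**Related Work.** For a fixed finite ergodic chain, it is classical that transition frequencies behave asymptotically like independent multinomials (Billingsley, 1961). Kulperger and Prakasa Rao (1989) justified the corresponding bootstrap. Höpfner et al. (1990) obtained mixed normal limits for fixed recurrent Markov models. In OPE, Kostrikov and Nachum (2020) analyzed the bootstrap with independent transitions, and Shi et al. (2022) allowed few trajectories under ergodicity. Su et al. (2026) and Wang et al. (2026) proved consistency of model-based bootstraps for fixed finite models. Our limit theorems hold along arbitrary sequences of environments. They do not use the stability condition of Lai and Wei (1982), under which the design is asymptotically deterministic.

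Finite-sample bounds that allow arbitrary dependence pay for the dimension in their leading term (Abbasi-Yadkori et al., 2011; Duan and Wang, 2020, Section 6; Madhow et al., 2023). For adaptive designs this is unavoidable (Lattimore, 2023). The dimension-free leading terms of Duan and Wang (2020) and Amortila et al. (2026) use many independent episodes or transitions. We know of no earlier bound of this kind for one non-mixing episode.

Several ingredients are borrowed. The exchangeability of all exits but the last comes from van Aardenne-Ehrenfest and de Bruijn (1951); see also Whittle (1955) and Diaconis and Freedman (1980). Stacks and loop removal are familiar from Wilson (1996). Discarding a last observation goes back to Haldane (1945), and the product in Theorem 4.1 has the betting form of Waudby-Smith and Ramdas (2024). Deducing mixed normality from insensitivity of the information to local perturbations is standard (Jeganathan, 1995). The new steps are the inequality with final counts and the proofs of this insensitivity without recurrence or mixing estimates.

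## 2. Preliminary

Consider a time-homogeneous Markov decision process (MDP) on standard Borel spaces, in which some states are terminal. At a non-terminal pair $x=(s,a)$, the environment returns an *outcome* $y=(r,s')\sim P_x$ with $r\in[0,1]$. We write $P_xf$ for the mean of $f(y)$.

Fix a stationary target policy $\pi$ and a horizon $H$. Let $f(s,\pi)=\int f(s,a)\pi(da|s)$, with value zero at terminal states. The value functions satisfy
$$Q_h(x)=P_x(r+V_{h+1}),\qquad V_h(s)=Q_h(s,\pi),\qquad V_{H+1}=0.$$

**Off-policy evaluation.** The log contains $K\ge1$ independent episodes. They share an unknown initial law on non-terminal states and an unknown *stationary Markov* behavior policy. Each runs until it reaches a terminal state, which happens almost surely. Episode lengths are unrelated to $H$. The target is $v=\mathbb E_{s\sim\xi}V_1(s)$ for a known law $\xi$.

**Fitted Q-evaluation.** Starting from $\hat Q_{H+1}=0$, FQE obtains $\hat Q_h$ by least-squares regression of $r_t+\hat Q_{h+1}(s'_t,\pi)$ on $x_t$, using all logged transitions. Its output is $\hat v=\mathbb E_{s\sim\xi}\hat Q_1(s,\pi)$.

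**Off-policy inference.** Limits are taken along arbitrary sequences of problems. The MDP, both policies and $K$ may all change, and $K$ may equal one throughout. We suppress the index.

## 3. Bootstrapping FQE by Transitions

Pool the logged transitions, draw equally many of them with replacement, and rerun FQE to obtain $\hat v^*$. Let $\mathbb P^*$ denote probability given the log. We call this bootstrap *consistent at the random scale $\sigma$* if
$$\frac{\hat v-v}{\sigma}\Rightarrow\mathcal N(0,1),\qquad \sup_t\Big|\mathbb P^*\Big(\frac{\hat v^*-\hat v}{\sigma}\le t\Big)-\Phi(t)\Big|\overset{p}{\to}0. \tag{1}$$
Under (1), the $\alpha$-quantile $q_\alpha$ of $\hat v^*-\hat v$ equals $\sigma(\Phi^{-1}(\alpha)+o_p(1))$. Hence the interval $[\hat v-q_{1-\delta/2},\,\hat v-q_{\delta/2}]$ has limiting coverage $1-\delta$. The user does not need to know $\sigma$.

The difficulty is that FQE weights each transition using the entire log. In the tabular case, the weight is inversely proportional to the final visit count. Within one episode, a nonzero count is geometrically distributed, so it does not concentrate however large it is. It can also depend on the noise being averaged. The weights are therefore not predictable, even approximately.

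## 4. Finite-Sample Error of Tabular FQE

**Notations.** Let $\mathcal X$ be a set of $S<\infty$ pairs that supports the initial pairs under $(\xi,\pi)$ and is closed under the target dynamics until termination. The behavior policy may visit any other pairs. Let $y_{x,1},\dots,y_{x,N_x}$ be the outcomes logged at $x$, in order, and let $\hat P_x$ be their empirical law. Put $n=\min_{x\in\mathcal X}N_x$ and $N=\sum_{x\in\mathcal X}N_x$. All proofs are in Appendix A.

### 4.1 An inequality with final visit counts

**Theorem 4.1 (Last-exit inequality).** *Let $g_x$ be bounded nonnegative functions. Set $\tilde g_{x,i}=g_x(y_{x,i})$ for $i<N_x$, and $\tilde g_{x,N_x}=0$. Then*
$$\mathbb E\prod_{x\in\mathcal X}\prod_{i=1}^{N_x}\Big(1+\frac{\tilde g_{x,i}-P_xg_x}{N_x}\Big)_+\le1 .$$

The proof tilts a Poisson number of initial outcomes at each pair. Exchangeability spreads this tilt over all outcomes but the last, which produces the weight $1/N_x$.

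For deterministic functions $0\le f_x\le c_x$, define on $\{n\ge1\}$
$$W=\sum_x(\hat P_x-P_x)f_x,\qquad B=\sum_x\frac{c_x}{N_x},\qquad \beta=\max_x\frac{c_x}{N_x},$$
$$\sigma^2=\sum_x\frac{\operatorname{Var}_{P_x}f_x}{N_x},\qquad \sigma_+^2=\sum_x\frac{\hat P_x(f_x-P_xf_x)^2}{N_x},\qquad \sigma_-^2=\sum_x\frac{\operatorname{Var}_{\hat P_x}f_x}{N_x}.$$
Thus $\sigma^2$ is the variance $W$ would have if the counts were fixed and the samples independent.

**Corollary 4.2 (Bernstein inequality without mixing).** *Let $L_\delta=\log(2\log_2^2(4N)/\delta)$. With probability at least $1-\delta$, either $n=0$ or*
$$|W|\le3\sigma_+\sqrt{L_\delta}+2B+4\beta L_\delta .$$

### 4.2 The policy value

Let $\mu_h(x)$ be the probability that the target policy is at $x$ at step $h$, and let $\mu=\sum_h\mu_h$. The linear part of the FQE error is $W$ with
$$f_x(y)=\sum_{h=1}^H\mu_h(x)\big(r+V_{h+1}(s')\big),\qquad c_x=H\mu(x). \tag{2}$$
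Let $\hat\mu$ and $\hat f_x$ be the same objects in the empirical model. Define
$$\tau^2=\sum_x\frac{\mu(x)^2}{N_x},\qquad \hat\tau^2=\sum_x\frac{\hat\mu(x)^2}{N_x},\qquad \hat\sigma^2=\sum_x\frac{\operatorname{Var}_{\hat P_x}\hat f_x}{N_x},\qquad \ell_\delta=\log\frac{2SH\log_2(4N)}{\delta}.$$

**Theorem 4.3 (Data-dependent error bound).** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following holds. If $n\ge CH^3S\ell_\delta$, then*
$$|\hat v-v|\le3\hat\sigma\sqrt{L_{\delta/2}}+CH^{5/2}\,\hat\tau\,\ell_\delta\sqrt{S/n}.$$

Both the hypothesis and the bound are functions of the log. For fixed $H$, $N_x\asymp N/S$ and $\mu_h\lesssim1/S$, the bound is of order $N^{-1/2}+S/N$ up to logarithms. Bounding each pair separately gives $\sqrt{S/N}$.

**Remark 4.4.** The results of this section also hold for one run stopped after a fixed number of transitions, with no assumption of termination or recurrence.

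## 5. Distributional Consistency of the Transition Bootstrap

### 5.1 Tabular FQE

**Theorem 5.1 (Asymptotic normality).** *For any functions $0\le f_x\le c_x$, suppose that $\mathbb P(n\ge1,\sigma>0)\to1$ and $B\log(2S)/\sigma\overset p\to0$. Then $W/\sigma\Rightarrow\mathcal N(0,1)$.*

The proof shows that a small change of the transition law can be produced by inserting a few loops into the trajectory. These loops barely affect the distribution of $\sigma$, which forces normality.

**Theorem 5.2 (Tabular bootstrap consistency).** *Take $f_x$ as in (2), and let $S$ and $H$ vary freely. If $\mathbb P(n\ge1,\sigma>0)\to1$ and*
$$H^{5/2}\,\frac{\tau}{\sigma}\,\ell_1\sqrt{S/n}\overset p\to0, \tag{3}$$
*then (1) holds.*

For fixed $H$ and $\tau=O_p(\sigma)$, condition (3) requires only $n\gg S\ell_1^2$.

### 5.2 Linear function approximation

Let $\mathcal F$ be spanned by features $\phi(x)\in\mathbb R^d$. The first condition is the one used by Hao et al. (2021).

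**Condition 5.3 (Policy completeness).** The mean reward lies in $\mathcal F$. So does $\mathcal Tf(x):=P_xf(s',\pi)$ for every $f\in\mathcal F$.

**Condition 5.4 (Latent dimension $D$).** There are laws $\rho_1,\dots,\rho_D$ on states with the following property. An outcome at any $x$ can be generated by drawing $(r,z)$ from a law depending on $x$, and then drawing $s'\sim\rho_z$.

This holds for finite MDPs, with $z=s'$. It also holds for block MDPs and for linear MDPs with simplex features (Jin et al., 2020), on arbitrary state spaces. The algorithm does not use the latent structure.

Write $\phi_t=\phi(x_t)$, $\hat\Sigma=\sum_t\phi_t\phi_t^\top$ and $\varepsilon_{h,t}=r_t+V_{h+1}(s_t')-Q_h(x_t)$. Let $\nu_h$ be the mean feature at step $h$ under the target policy. For linear FQE we redefine the scales as
$$\sigma^2=\sum_t\Big(\sum_h\nu_h^\top\hat\Sigma^{-1}\phi_t\varepsilon_{h,t}\Big)^2,\qquad \tau^2=\sum_h\nu_h^\top\hat\Sigma^{-1}\nu_h,\qquad \kappa=\sup_x\|\phi(x)\|_{\hat\Sigma^{-1}}.$$

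**Theorem 5.5 (Linear bootstrap consistency).** *Fix $d$ and $H$, and assume Conditions 5.3 and 5.4. Suppose that $\hat\Sigma$ is invertible and $\sigma>0$ with probability tending to one. If $D\kappa\overset p\to0$ and $\tau=O_p(\sigma)$, then (1) holds.*

For bounded $D$, this is the small-leverage condition of regression with independent observations.

### 5.3 Sharpness

**Proposition 5.6.** *There are examples with $H=1$ and $\tau=2\sigma$ of each of the following kinds.*

*(a) For every $c>0$, tabular problems with $n/S\overset p\to c$ and $(\hat v-v)/\sigma\Rightarrow\mathcal N(c^{-1/2},1)$.*

*(b) Problems satisfying Conditions 5.3 and 5.4 with $d=K=1$ and $D\kappa=O_p(1)$, in which $|\hat v-v|/\sigma$ converges in law to the maximum absolute value of Brownian motion on $[0,1]$.*

*(c) Tabular problems with a history-dependent behavior policy in which $\mathbb P(\hat v-v\ge c_0\sqrt S\,\sigma)\to1$ as $S\to\infty$, however large the counts are. Here $c_0>0$ is absolute.*

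*In (a) and (b), the second limit in (1) holds, so the bootstrap interval undercovers.*

By (c), no argument valid for all adaptively collected logs can prove Theorems 4.3 and 5.2.

## 6. Conclusion

Above the stated thresholds, dependence within episodes does not obstruct off-policy inference under a stationary behavior policy. Resampling transitions works from one episode, where resampling episodes returns an interval of length zero. Theorem 5.2 also applies to any fixed finite MDP with coverage and positive variance as $K\to\infty$. In our sampling model, the discrepancy reported by Hao et al. (2021) therefore cannot be an asymptotic effect of dependence. We have not rerun their experiments.

Three limitations remain. The tabular threshold has a logarithmic gap. The linear theorem keeps $d$ and $H$ fixed. Finally, apart from Remark 4.4, episodes cut off by a time limit are covered only when time is included in the state.

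## A. Proofs of Main Theorems

### A.1 Stacks and last exits

Concatenate infinitely many independent episodes, placing a marker $o$ before each. Cut this stream at every occurrence of an element of $\mathcal X\cup\{o\}$. A piece starting at $x$ is a *card* of $x$, and its *destination* is the start of the next piece. A card of $x\in\mathcal X$ contains an outcome at $x$.

By the Markov property, the stream can be generated from independent stacks of i.i.d. cards. A walker starts at $o$, removes the top card of the current stack, and moves to its destination. Let $\mathbf N^{(j)}$ be the vector of counts on $\mathcal X$ after $j$ episodes.

**Lemma A.1.** *Take a finite closed walk from $o$, and list the cards of each vertex in order of use. Rearrange the lists of vertices other than $o$, keeping each last card last. A walker following the new lists uses every card and ends at $o$.*

*Proof.* Run the walker until it meets an empty list. Every vertex has equally many incoming and outgoing cards, so this happens at $o$. The unused cards are again balanced, and none enters or leaves $o$.

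If a vertex has an unused card, then its last card is unused. The destination of that card then also has an unused card. But following last cards leads to vertices whose final departures in the original walk are later and later, and so it leads to $o$. This is a contradiction. ∎

Let $\mathcal G$ be generated by the counts, the last used card of each stack in $\mathcal X$, and the unordered collections of their other used cards. The event that the counts take given values depends only on the used cards. By Lemma A.1, it is invariant under permutations of the non-last ones. Hence, given $\mathcal G$, these cards are in independent uniformly random orders, and the unused cards are i.i.d.

The same conclusion holds for a run of fixed length. Redirect the card in progress to a new root, whose only card leads to $o$. Lemma A.1 shows that the rearranged run uses the same cards and finishes with the same one. The conclusion is also immediate for independent samples with deterministic counts. Sections A.2 and A.3 use no other property of the log, which proves Remark 4.4.

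### A.2 Proof of Theorem 4.1: Last-exit inequality

Let $0\le g_x\le b_x$ and $a_x=P_xg_x$. Define the *planted law* $\mathbb Q$ as follows. Independently for each $x$, place a Poisson$(a_x)$ number of cards on top of its stack, each with density $g_x/a_x$ relative to an ordinary card. The density of the resulting stacks is
$$\prod_xe^{-a_x}\sum_{k\ge0}\frac1{k!}\prod_{i\le k}g_x(y_{x,i}).$$
Its conditional mean given $\mathcal G$ is $\Lambda=\prod_x\Lambda_x$, where $\Lambda_x=1$ if $N_x=0$. In particular, $\mathbb E\Lambda=1$.

In the rest of this subsection, drop the subscript $x$ from $N_x,a_x,b_x$, and write $g_i=g_x(y_{x,i})$. For $N\ge1$, Section A.1 gives
$$\Lambda_x=e^{-a}\Big(A+g_1\cdots g_N\sum_{j\ge0}\frac{a^j}{(N+j)!}\Big), \tag{4}$$
where, with $e_k$ the elementary symmetric polynomials,
$$A=\sum_{k<N}\frac{(N-1-k)!}{(N-1)!}e_k(g_1,\dots,g_{N-1})=\frac1{(N-1)!}\int_0^\infty e^{-t}\prod_{i<N}(t+g_i)\,dt .$$

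Suppose $a<N$. Put $\theta=1-a/N$ and let $G\sim\text{Gamma}(N,1)$. Rescaling $t$ by $\theta$ gives
$$A=\theta\,\mathbb E_G\Big[e^{(1-\theta)G}\prod_{i<N}(\theta+g_i/G)\Big].$$
The expression in brackets is log-convex in $G$. Jensen's inequality at $\mathbb EG=N$ yields
$$\Lambda_x\ge e^{-a}A\ge\Big(1-\frac aN\Big)\prod_{i<N}\Big(1+\frac{g_i-a}{N}\Big). \tag{5}$$
This is the factor for $x$ in the theorem. If $a\ge N$, that factor is zero. Taking expectations finishes the proof. ∎

We will also need a two-sided estimate.

**Lemma A.2.** *If $N\ge1$ and $b\le N/4$, then*
$$-\Big(1+\frac{2b}N\Big)\frac{\hat P(g-a)^2}{2N}-\frac{2b}N\ \le\ \log\Lambda_x-(\hat P-P)g\ \le\ -\Big(1-\frac{4b}N\Big)\frac{\operatorname{Var}_{\hat P}g}{2N}+\frac{4b}N .$$

*Proof.* For the lower bound, use (5) and $\log(1+u)\ge u-u^2/2-|u|^3$ for $|u|\le1/2$. Replacing $g_N$ by zero changes the sum of the $u$'s by at most $b/N$, and the sum of their squares by at most $b^2/N^2$.

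For the upper bound, let $\bar g$ be the mean of $g_1,\dots,g_{N-1}$, with $\bar g=0$ if $N=1$. Let $q=N^{-2}\sum_{i<N}(g_i-\bar g)^2$. Shift the integral by $\bar g$ and use $\log(1+u)\le u-u^2/(2+2u_+)$ to get
$$e^{-\bar g}A=\mathbb E_G\Big[\prod_{i<N}\Big(1+\frac{g_i-\bar g}G\Big);\,G>\bar g\Big]\le\mathbb E_G\exp\Big(-\frac{qN^2}{2(G+b)^2}\Big).$$
Since $t^{-2}\ge3-2t$ and $q/N\le(b/N)^2$, the right side is at most
$$e^{-q/2+qb/N-q}(1-q/N)^{-N}\le e^{-q/2+2qb/N}.$$
The second summand in (4) is at most $2Ab/N$, by comparison with the term $k=N-1$ of $A$. Finally, $\bar g\le\hat Pg+b/N$ and $q\ge N^{-1}\operatorname{Var}_{\hat P}g-b^2/N^2$. ∎

### A.3 Proofs of Corollary 4.2 and Theorem 4.3

*Proof of Corollary 4.2.* We may assume $\bar c=\max_xc_x>0$. Put $\lambda_j=2^j/(4\bar c)$ for $j\ge1$. Apply Theorem 4.1 and Markov's inequality to $\lambda_jf_x$ and to $\lambda_j(c_x-f_x)$, each with failure probability $\delta/(2j(j+1))$.

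Call $j$ admissible if $\lambda_j\beta\le1/2$. Since $\beta\ge\bar c/N$, this implies $j+1\le\log_2(4N)$. Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\sum_xc_x^2/N_x^2\le\beta B$. For all admissible $j$, we obtain
$$|W|\le\tfrac32B+\lambda_j\sigma_+^2+L_\delta/\lambda_j .$$

Choose the smallest $j$ with $\lambda_j\ge\min\{\sqrt{L_\delta}/\sigma_+,1/(4\beta)\}$. It is admissible, and $L_\delta/\lambda_j\le\sigma_+\sqrt{L_\delta}+4\beta L_\delta$. If $j>1$, then $\lambda_j\sigma_+^2\le2\sigma_+\sqrt{L_\delta}$. If $j=1$, then $\lambda_1\sigma_+^2\le B/2$, because $\sigma_+^2\le\bar cB$. ∎

*Proof of Theorem 4.3.* Write $\ell=\ell_\delta$. Let $M$ and $\hat M$ be the true and empirical substochastic matrices on $\mathcal X$ under $\pi$. Telescoping gives
$$\hat v-v=\sum_{h,x}\hat\mu_h(x)(\hat P_x-P_x)(r+V_{h+1}),\qquad \hat\mu_h-\mu_h=\sum_{j<h}\mu_j(\hat M-M)\hat M^{h-1-j}.$$

**Step 1.** Apply Corollary 4.2 to each single pair and step, with total failure probability $\delta/4$. When $n\ge S\ell$,
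$$E:=\max_{h,x}|(\hat P_x-P_x)(r+V_{h+1})|\le CH\sqrt{\ell/n}.$$

**Step 2.** Apply it to the mass that $\mu_j(\hat M-M)$ assigns to each subset of $\mathcal X$, for each $j$, with total failure probability $\delta/4$. Here $c_x=\mu_j(x)$, and the logarithmic term is at most $CS\ell$. Put $\tau_j^2=\sum_x\mu_j(x)^2/N_x$. Then $\sigma_+\le\tau_j$, $B\le\tau_j\sqrt{S/n}$ and $\beta\le\tau_j/\sqrt n$. Hence $\|\mu_j(\hat M-M)\|_1\le C\tau_j\sqrt{S\ell}$. Since $\sum_j\tau_j\le\sqrt H\,\tau$,
$$\Delta:=\sum_h\|\hat\mu_h-\mu_h\|_1\le CH^{3/2}\tau\sqrt{S\ell}.$$

**Step 3.** Now take $f_x$ from (2). The first telescoping identity gives
$$|\hat v-v-W|\le\Delta E\le CH^{5/2}\tau\ell\sqrt{S/n}. \tag{6}$$
The value functions are estimated within $HE$. Therefore $|\hat f_x-f_x|\le H\sum_h|\hat\mu_h(x)-\mu_h(x)|+HE\mu(x)$. The triangle inequality gives
$$|\hat\sigma-\sigma_-|+|\sigma_+-\sigma_-|\le\frac{H\Delta}{\sqrt n}+(H+1)E\tau\le CH^{5/2}\tau\sqrt{S\ell/n},\qquad|\hat\tau-\tau|\le\frac{\Delta}{\sqrt n}. \tag{7}$$
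For $n\ge CH^3S\ell$, the last bound is at most $\tau/2$.

Apply Corollary 4.2 to $W$ with failure probability $\delta/2$. Here $B\le H\tau\sqrt{S/n}$ and $\beta\le H\tau/\sqrt n$. Combining this with (6), (7) and $L_{\delta/2}\le C\ell$ proves the theorem. ∎

### A.4 Planting has little effect on the counts

Let $m_x$ be the mean number of visits to $x$ in one episode, and assume all $m_x>0$. The chain on $\mathcal X\cup\{o\}$ is then finite and irreducible. An excursion from $x$ back to $x$ visits $o$ on average $1/m_x$ times. Put
$$\zeta=\sum_x\frac{b_x}{Km_x}.$$

**Lemma A.3.** *Let $0<\theta\le1/2$ and $R=\lfloor\theta K\rfloor$. For every coordinatewise increasing set $U$,*
$$\mathbb P(\mathbf N^{(K-R)}\in U)-\zeta/\theta\ \le\ \mathbb Q(\mathbf N^{(K)}\in U)\ \le\ \mathbb P(\mathbf N^{(K+R)}\in U)+\zeta/\theta .$$

*Proof.* Fix $j\ge1$ and read the planted stacks in a different order. A main walker performs $j$ episodes using only unplanted cards. When any walker reaches a previously unvisited $x\in\mathcal X$, it pauses. Each planted card of $x$ in turn launches a helper, who follows that card and then uses unplanted cards until its own path returns to $x$. Helpers pause at new vertices in the same way. When all helpers of $x$ have finished, the paused walker resumes.

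In order of time, these moves form one closed walk from $o$. At each visited $x$, it uses all planted cards and an initial segment of the unplanted ones, and its last card is unplanted. By Lemma A.1, its counts equal $\mathbf N^{(j+R')}$, where $R'$ is the number of visits of helpers to $o$.

Each unplanted card is unseen when drawn, so this walk can also be generated as follows. Sample $j$ ordinary episodes. Independently for each $x$, sample a Poisson collection of excursions from $x$, with intensity $g_x(\text{first outcome})$ times the excursion law. Then repeatedly attach the collections of vertices already reached. The resulting counts dominate those of the $j$ episodes, and they increase with the collections. Moreover $\mathbb ER'\le K\zeta$, so $R'>R$ has probability at most $K\zeta/(R+1)\le\zeta/\theta$.

Taking $j=K-R$ proves the lower bound. For the upper bound, take $j=K$ and enlarge the collections to those for $g_x\equiv b_x$. For that choice the planted stacks have law $\mathbb P$, and the same bound on $R'$ applies. ∎

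**Lemma A.4.** *Let $\Psi=\max\{\frac12\log\sum_xu_x/N_x,\ \log\sum_xu'_x/N_x\}$ for nonzero vectors $u,u'\ge0$, with $\Psi=\infty$ if $n=0$. Put $\gamma=(\zeta\log 2S)^{1/4}$. For every real $s$,*
$$|\mathbb Q(\Psi\le s)-\mathbb P(\Psi\le s)|\le\mathbb P(|\Psi-s|\le\gamma)+C\gamma .$$

*Proof.* We may assume $0<\gamma\le1/2$. Take $\theta=\gamma^3/\log(2S)$, so that $\zeta/\theta=\gamma$. Let the superscripts $\pm$ refer to the first $K\pm R$ episodes under $\mathbb P$. By Lemma A.3, it suffices to show that $\Psi^-\le\Psi^++\gamma$ outside probability $C\gamma$.

Let $h_x$ be the probability that an episode visits $x$, and put $L=16\log(S/\theta)$. Given a visit, the episode's count is geometric, so its unconditional second moment is at most $2m_x^2/h_x$. The lower-tail inequality for sums of nonnegative variables gives
$$\mathbb P\big(N_x^-\le(K-R)m_x/2\big)\le e^{-(K-R)h_x/16}.$$
Thus, outside probability $\theta$, every $x$ with $(K-R)h_x\ge L$ has $N_x^->(K-R)m_x/2$. For such $x$, the next $2R$ episodes increase the count by an expected fraction of at most $8\theta$. Any other $x$ is visited by them with probability at most $2Rh_x\le4\theta L$. In both cases, with $0/0=1$,
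$$\mathbb E[1-N_x^-/N_x^+\mid\mathbf N^-]\le4\theta L .$$

If some $N_x^-=0$, then $\Psi^+=\infty$ outside conditional probability $4\theta L$. Otherwise, the relative decrease of each sum in $\Psi$ is a weighted average of the variables $1-N_x^-/N_x^+$, with weights determined by $\mathbf N^-$. By Markov's inequality, it exceeds $\gamma/2$ with probability at most $8\theta L/\gamma\le C\gamma$. ∎

### A.5 Proof of Theorem 5.1: Asymptotic normality

Let $T=W/\sigma$ and $B_0=\sum_xc_x/(Km_x)$. Cauchy–Schwarz gives $B_0^2\le B\sum_xc_xN_x/(Km_x)^2$, and the last sum has mean $B_0$. Hence $B_0=O_p(B)$. We can therefore choose deterministic $\eta$ such that
$$\eta\log(2S)\to0,\qquad \max(B,B_0)=o_p(\eta\sigma).$$
By Lemma B.1, $\sigma_\pm/\sigma\overset p\to1$.

**Step 1: Averaging over scales.** Fix $\lambda>0$ and $w\in(0,1]$. For $s\ge s_0:=\log(B_0/\eta)$, let $\mathbb Q_s$ and $\Lambda_s$ correspond to $g_x=\lambda e^{-s}f_x$. Define
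$$A_s=\{n\ge1,\ e^s<\sigma\le e^{s+w},\ B\le\eta e^s\}.$$
This is the difference of the nested events $\{\Psi_w\le s\}$ and $\{\Psi_0\le s\}$, where $\Psi_w=\max\{\log\sigma-w,\log(B/\eta)\}$.

Lemma A.4 applies with $\gamma=\gamma_*e^{-(s-s_0)/4}$, where $\gamma_*=(\lambda\eta\log2S)^{1/4}\to0$. Integrating its bound gives
$$\int_{s_0}^\infty|\mathbb Q_s(A_s)-\mathbb P(A_s)|\,ds\le C\gamma_* .$$
Also $\int_{s_0}^\infty\mathbb P(A_s)\,ds\to w$. Since $\mathbb Q_s(A_s)=\mathbb E[\Lambda_s;A_s]$, the substitution $u=\log\sigma-s$ yields
$$\mathbb EY\to w,\qquad Y:=\int_0^w\Lambda_{\log\sigma-u}\,\mathbf 1\{n\ge1,\ \max(B,B_0)\le\eta\sigma e^{-u}\}\,du. \tag{8}$$
Where the indicator is one, $\sum_xb_x/N_x\le\lambda\eta\to0$, so Lemma A.2 applies.

**Step 2: Exponential moments.** Let $\mathcal E=\{n\ge1,\ \max(B,B_0)\le\eta\sigma\}$. Use (8) with $w=1$ and with $e\eta$ in place of $\eta$. The lower bound in Lemma A.2 gives
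$$\mathbb E\big[\exp(\lambda T_+-8\lambda^2\sigma_+^2/\sigma^2);\mathcal E\big]=O(1).$$
On $\mathcal E$, Lemma B.1 gives $\sigma_+^2/\sigma^2\le2+\eta^2Z_1$. Every fixed exponential moment of the right side stays bounded, because $\eta^2\log(2S)\to0$.

By Cauchy–Schwarz, $\mathbb E[e^{\lambda T_+/2};\mathcal E]=O(1)$ for every $\lambda$. Replacing $f_x$ by $c_x-f_x$ gives the same for $-T$. Thus $T$ is tight, and each subsequential limit $T_\infty$ has all exponential moments.

**Step 3: The limit.** The upper bound in Lemma A.2 gives $Y\le e^{e\lambda T_++1}\mathbf 1_{\mathcal E}$ eventually, so $Y$ is uniformly integrable. Both bounds together give
$$Y=\int_0^w\exp(\lambda e^uT-\lambda^2e^{2u}/2)\,du+o_p(1).$$
Pass to the limit in (8), divide by $w$, and let $w\downarrow0$. Then $\mathbb Ee^{\lambda T_\infty}=e^{\lambda^2/2}$ for all $\lambda>0$. Both sides are entire in $\lambda$, so $T_\infty$ is standard normal. ∎

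### A.6 Proof of Theorem 5.2: Tabular bootstrap

Since $\sigma\le H\tau$, condition (3) implies $H^3S\ell_1^2/n\overset p\to0$. Equations (6) and (7), for each fixed $\delta$, give
$$\hat v-v=W+o_p(\sigma),\qquad \hat\tau/\tau\overset p\to1,\qquad \hat\sigma-\sigma_-=o_p(\sigma).$$
Moreover, $B\log(2S)\le H\tau\ell_1\sqrt{S/n}=o_p(\sigma)$. Theorem 5.1 gives the first limit in (1), and Lemma B.1 gives $\hat\sigma/\sigma\overset p\to1$.

The resampled count $N_x^*$ is binomial with mean $N_x$. Chernoff's inequality gives $\max_x|N_x^*/N_x-1|\overset p\to0$. Given the log and these counts, the resampled outcomes are independent draws from the laws $\hat P_x$. So (6) applies with the empirical model as the truth:
$$\hat v^*-\hat v=\sum_x(P_x^*-\hat P_x)\hat f_x+o_p(\sigma).$$
The sum has conditional variance $\sigma^2(1+o_p(1))$. Its independent centered summands are bounded by $\max_xH\hat\mu(x)/N_x^*=O_p(H\tau/\sqrt n)=o_p(\sigma)$. The Berry–Esseen inequality gives the second limit in (1). ∎

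### A.7 Proof of Theorem 5.5: Linear bootstrap

**Lemma A.5 (Loop deletion).** *Let $P^1$ and $P^2$ be environments in which episodes end almost surely. Suppose that $P^1_x\ge(1-b)P^2_x$ and $P^2_x\ge(1-b)P^1_x$, and that $P^2$ has latent dimension $D$. For $0\le R<K'$, a $P^1$-log of $K'$ episodes can be coupled with a $P^2$-log of $K'-R$ episodes as follows.*

*On an event $\Omega$, the second log arises from the first by deleting some transitions and altering the next state of others. Given the unordered episodes of the first log, $\Omega$ fails with probability at most $CbDK'/(R+1)$, and each transition is affected on $\Omega$ with probability at most $CbD+R/K'$.*

*Proof.* Generate an infinite $P^1$-stream. Independently at each step, with probability $1-b$ make an *ordinary* step from $P^2$. Otherwise make a *special* step from the residual law.

A *checkpoint* with label $z$ is the moment in an ordinary step after $(r,z)$ is drawn and before $s'$ is drawn. The moment before an initial state is drawn is a checkpoint with label $o$. The future from a checkpoint depends only on its label. Every label that occurs recurs almost surely, since episodes are i.i.d.

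Read the stream. At a checkpoint whose next step is special, skip to the next checkpoint with the same label, and repeat. These decisions are independent of the states about to be drawn. The retained stream is therefore a $P^2$-stream.

Give each special step a dummy label, drawn from the $P^2$-conditional law of $z$ given its transition. Given all transitions and labels, a step is special with probability at most $1-(1-b)^2\le2b$. A moment can be skipped only in one of two cases:

- For some $z$, the latest step labeled $z$, or its successor, is special.
- The first step of the current episode is special.

A retained transition is altered only if its successor is special. So each transition or episode ending is affected with conditional probability at most $CbD$.

Let $\Omega$ be the event that at most $R$ of the first $K'$ endings are skipped. Markov's inequality bounds its failure probability. On $\Omega$, the first $K'-R$ retained episodes end between original endings $K'-R$ and $K'$. Finally, a given original episode is among the last $R$ with probability $R/K'$. ∎

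Constants below may depend on $d$, $H$ and the fixed test functions.

**Step 1: A random normalization.** By Auerbach's lemma, $\mathcal F$ has a basis $f_1,\dots,f_d$ of sup norm one in which the coordinates of every $f$ are bounded by $\|f\|_\infty$. Let $\varepsilon(x,y)\in\mathbb R^p$, with $p=H+d$, list the functions $r+V_{h+1}(s')$ and $f_j(s',\pi)$, each centered under $P_x$. Put $\varepsilon_t=\varepsilon(x_t,y_t)$. For an invertible $d\times d$ matrix $F$, define
$$\xi_t=\operatorname{vec}(F^\top\phi_t\varepsilon_t^\top),\qquad M_F=\sum_t\xi_t,\qquad J_F=\sum_t\xi_t\xi_t^\top,\qquad \Sigma_F=F^\top\hat\Sigma F.$$
Let $a_F$ be the vector $(F^\top\nu_h)_{h\le H}$ scaled to unit length.

Let $dF$ be Haar measure on $GL(d)$. Fix a continuous $\chi\ge0$, compactly supported in the positive definite cone, with $\int\chi(F^\top F)\,dF=1$. By invariance, $\chi(\Sigma_F)\,dF$ is a probability measure whenever $\hat\Sigma$ is invertible. Draw $F$ from it. Then $\Sigma_F$, $\Sigma_F^{-1}$ and $J_F$ are bounded. For some deterministic $\eta\to0$, with probability tending to one, $F$ lies in
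$$\mathcal U=\{F:\ D\sup_x\|F^\top\phi(x)\|\le\eta\}.$$

**Step 2: Tilting.** Fix $u\in\mathbb R^{dp}$. For deterministic $F\in\mathcal U$, let $P^F_x$ have density
$$1+u^\top\operatorname{vec}\big(F^\top\phi(x)\varepsilon(x,y)^\top\big)=1+O(\eta/D)$$
with respect to $P_x$.

This environment has latent dimension at most $2^pD$ for small $\eta$. Indeed, let $U_1,\dots,U_p$ be the functions of $s'$ listed in Step 1. Given $(x,r,z)$, the tilted density of $s'$ relative to $\rho_z$ is $1+\sum_j\alpha_j(U_j-\rho_zU_j)$ with $\alpha_j=O(\eta)$. It is a mixture of the $2^p$ densities with $\alpha_j=\pm1/(2pH)$.

Its episodes also end almost surely. Its labels form a finite Markov chain, and equivalence with $P$ on finite paths makes termination accessible from every reachable label.

Put $R=\lfloor\sqrt\eta K\rfloor$. Apply Lemma A.5 from $P^F$ with $K$ episodes to $P$ with $K-R$ episodes. Apply it also from $P$ with $K+R$ episodes to $P^F$ with $K$ episodes. An affected transition changes $(\Sigma_F,J_F)$ by at most $C\|F^\top\phi_t\|^2$. Given any first log with $\chi(\Sigma_F)>0$, taken as an unordered set of episodes, the total change is therefore at most $\eta^{1/4}$ outside probability $C\eta^{1/4}$.

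For continuous $g\ge0$, define
$$I(k)=\int_{\mathcal U}\mathbb E_{P,k}\big[\chi(\Sigma_F)g(\Sigma_F,J_F,a_F)\big]\,dF,$$
where $k$ is the number of episodes. Define $\tilde I$ in the same way with $P^F$ and $K$ episodes. The integrand is uniformly continuous on the relevant compact set. The Haar measure of $\{F:\Sigma_F\in\mathcal K\}$, for a fixed compact set $\mathcal K$ of positive definite matrices, is bounded independently of the log. The two couplings thus give
$$I(K+R)-o(1)\le\tilde I\le I(K-R)+o(1).$$

Furthermore, $I(K\pm R)=I(K)+o(1)$. To see this, drop the last $R$ episodes from a log of $K$ or $K+R$ episodes. By exchangeability, the sum of $\|\phi_t\|^2_{\hat\Sigma^{-1}}$ over dropped transitions has conditional mean at most $d\sqrt\eta$. This controls the change for all relevant $F$ at once, and the integrals are bounded. We conclude that $\tilde I=I(K)+o(1)$.

**Step 3: Mixed normality.** When $F\in\mathcal U$ and $\chi(\Sigma_F)>0$, the likelihood ratio is
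$$\prod_t(1+u^\top\xi_t)=\exp\big(u^\top M_F-\tfrac12u^\top J_Fu+O(\eta)\big).$$
For the random $F$ of Step 1, Step 2 therefore says that
$$\mathbb E\big[\big(e^{u^\top M_F-u^\top J_Fu/2}-1\big)g(\Sigma_F,J_F,a_F);\ F\in\mathcal U\big]\to0 .$$
Taking $g=1$ for every $u$ gives tightness and uniform integrability. In every subsequential limit, $M_F$ is then $\mathcal N(0,J_F)$ conditionally on $(\Sigma_F,J_F,a_F)$.

Put $M_h=\sum_t\phi_t\varepsilon_{h,t}$ and $W=\sum_h\nu_h^\top\hat\Sigma^{-1}M_h$. After division by $\|(F^\top\nu_h)_h\|\asymp\tau$, the variable $W$ is a linear form in $M_F$ with coefficients determined by $(\Sigma_F,a_F)$. Under the same scaling, $\sigma^2$ is the corresponding quadratic form in $J_F$. Since $\tau=O_p(\sigma)$, we obtain $W/\sigma\Rightarrow\mathcal N(0,1)$.

**Step 4: FQE.** Let $M(f)=\sum_t\phi_t(f(s_t',\pi)-\mathcal Tf(x_t))$. By Step 3 and the choice of basis,
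$$\|M_h\|_{\hat\Sigma^{-1}}=O_p(1),\qquad\sup_{f\in\mathcal F,\,\|f\|_\infty\le1}\|M(f)\|_{\hat\Sigma^{-1}}=O_p(1).$$
By completeness, $\Delta_h=\hat Q_h-Q_h$ satisfies
$$\Delta_h=\mathcal T\Delta_{h+1}+\phi^\top\hat\Sigma^{-1}\big(M_h+M(\Delta_{h+1})\big). \tag{9}$$
Induction gives $\|\Delta_h\|_\infty=O_p(\kappa)$. Unrolling (9) gives $\hat v-v=W+O_p(\kappa\tau)$, which proves the first limit in (1).

The fitted operator $\hat{\mathcal T}f=\mathcal Tf+\phi^\top\hat\Sigma^{-1}M(f)$ has sup-norm operator norm at most $1+O_p(\kappa)$. Let $\hat\nu_h$ be the feature means propagated by it. If $\|\theta\|_{\hat\Sigma}\le1$, then $\|\phi^\top\theta\|_\infty\le\kappa$. Hence, uniformly over such $\theta$,
$$(\hat\nu_h-\nu_h)^\top\theta=\sum_{j<h}\nu_j^\top\hat\Sigma^{-1}M\big(\hat{\mathcal T}^{h-1-j}\phi^\top\theta\big)=O_p(\kappa\tau).$$

**Step 5: The bootstrap.** The resampled Gram matrix satisfies
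$$\mathbb E^*\|\hat\Sigma^{-1/2}\Sigma^*\hat\Sigma^{-1/2}-I\|_{\mathrm F}^2\le d\kappa^2.$$
Define $M_h^*$ and $M^*(f)$ on the resample, using the fitted residuals $\hat\varepsilon_{h,t}$ and the operator $\hat{\mathcal T}$. They are centered by the normal equations. Their second moments in the $\hat\Sigma^{-1}$-norm are $O_p(1)$, for each $h$ and each basis function. Applying (9) to the resample gives
$$\hat v^*-\hat v=\sum_h\nu_h^\top\hat\Sigma^{-1}M_h^*+o_p(\tau).$$
The sum has conditionally i.i.d. centered terms bounded by $O_p(\kappa\tau)$. Its variance is $\sigma^2+o_p(\tau^2)$, since $\max_{h,t}|\hat\varepsilon_{h,t}-\varepsilon_{h,t}|=O_p(\kappa)$. The Berry–Esseen inequality completes the proof. ∎

### A.8 Proof of Proposition 5.6: Sharpness

(a) Arrange $S$ states in a line, with one action. With equal probabilities, the process stays and earns $0$, or advances and earns $1$. Episodes start at the first state and end on leaving the last. Let $\xi$ be uniform, so that $v=1/2$ and $\hat v=S^{-1}\sum_xK/N_x$.

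The $N_x$ are independent sums of $K$ geometric variables, each with mean $2$ and variance $2$. Taylor expansion shows that $K/N_x$ has mean $1/2+1/(4K)+o(1/K)$, variance $(1+o(1))/(8K)$, and fourth central moment $O(K^{-2})$. Let $K\to\infty$ with $2K/S\to c$. Then $n/(2K)\overset p\to1$ and $8KS\sigma^2\overset p\to1$. Lyapunov's theorem gives the claim.

(b) Take states $-m,\dots,m$ and a terminal state. The action *move* goes up with reward $1$ or down with reward $0$, with equal probabilities, truncated at the ends. The action *stop* terminates with reward $0$. The behavior policy starts at zero, moves until it reaches $\pm m$, and stops. The target always moves, and $\phi=\mathbf 1\{\text{move}\}$.

Both conditions hold, with $D\le2m+2$. If $N$ moves are logged, then $\kappa=N^{-1/2}$ and $|\hat v-v|/\sigma=m/\sqrt N$. Donsker's theorem, as $m\to\infty$, gives both $D\kappa=O_p(1)$ and the stated limit.

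In (a) and (b), given the resampled counts, the bootstrap error is a sum of independent centered Bernoulli terms. Their weights are $o_p(\sigma)$ and their total variance is $\sigma^2(1+o_p(1))$. The second limit in (1) follows.

(c) At each of $S$ states, the target action gives a fair Bernoulli reward and stays put. Another action advances to the next state. The behavior policy takes the target action $m$ times, takes it $m$ more times if the observed mean is at most $1/2$, and then advances. Let $\xi$ be uniform.

If $\bar\varepsilon$ is the centered mean of the first $m$ rewards, each state's estimate has bias $\frac12\mathbb E\bar\varepsilon_+\ge c_1/\sqrt m$. The estimates are independent across states, so $\hat v$ has standard deviation $O((Sm)^{-1/2})$. Also $\sigma\le(4Sm)^{-1/2}$. Chebyshev's inequality finishes the proof. ∎

## B. Supporting Results

**Lemma B.1 (Empirical variances).** *In the notation of Section 4.1, for each $\gamma\in(0,1]$ there is a variable $Z_\gamma\ge0$ with $\mathbb P(Z_\gamma>z)\le4Se^{-z}$ such that, on $\{n\ge1\}$,*
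$$|\sigma_+^2-\sigma^2|\le\gamma\sigma^2+B^2Z_\gamma/\gamma,\qquad 0\le\sigma_+^2-\sigma_-^2\le2\gamma^2\sigma^2+2B^2Z_\gamma^2/\gamma^2.$$
*In particular, $B\log(2S)=o_p(\sigma)$ implies $\sigma_\pm/\sigma\overset p\to1$.*

*Proof.* For i.i.d. centered variables with $|U_i|\le1$, we have $\mathbb Ee^{\gamma U_1}\le e^{\gamma^2\mathbb EU_1^2}$. Ville's inequality gives
$$\mathbb P\Big(\exists k:\ \sum_{i\le k}U_i>\gamma k\,\mathbb EU_1^2+z/\gamma\Big)\le e^{-z}.$$
In stack $x$, put $\varepsilon_i=f_x(y_{x,i})-P_xf_x$ and $s_x=\mathbb E\varepsilon_i^2$. Apply the inequality to $\pm\varepsilon_i/c_x$ and $\pm(\varepsilon_i^2-s_x)/c_x^2$, omitting pairs with $c_x=0$. This gives a variable $Z_\gamma$ with the stated tail such that, for all $x$ and $k$,
$$\Big|\sum_{i\le k}\varepsilon_i\Big|\le\gamma k\sqrt{s_x}+\frac{c_xZ_\gamma}\gamma,\qquad\Big|\sum_{i\le k}(\varepsilon_i^2-s_x)\Big|\le\gamma ks_x+\frac{c_x^2Z_\gamma}\gamma .$$
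Set $k=N_x$ and sum over $x$, using $\sigma_+^2-\sigma_-^2=\sum_xN_x^{-3}(\sum_{i\le N_x}\varepsilon_i)^2$ and $\sum_xc_x^2/N_x^2\le B^2$. For the last assertion, use $Z_\gamma=O_p(\log2S)$ and then let $\gamma\downarrow0$. ∎
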